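# Deterministic pushdown automata need a deep stack to compress normal sequences of low discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carton and Perifel showed that a deterministic one-to-one pushdown transducer can compress a normal sequence. We show that such a transducer needs, infinitely often, a stack of height at least a fixed power of the inverse of the discrepancy of the sequence. Examples show that the exponent can be arbitrarily small, so the bound is tight. The same examples are compressed with an exponentially smaller stack by a non-deterministic transducer, which may have several outputs for one input, each of them determining that input.

## 1. Introduction

A sequence of digits is normal if any two words of equal length occur in it with the same asymptotic frequency. The speed of convergence is measured by the discrepancy $D_N$ of the first $N$ shifts of the sequence, which tends to $0$ exactly when the sequence is normal. Almost all sequences satisfy $D_N=O(\sqrt{\log\log N/N})$ [Phi75], and Levin constructed sequences with $D_N=O((\log N)^2/N)$ [Lev99, BC19].

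Normal sequences are exactly those that no one-to-one finite transducer compresses [SS72, DLLM04, BH13]. Becher, Carton and Heiber [BCH15] proved that adding a counter does not change this, whereas a stack together with non-determinism does. Carton and Perifel [CP24] then proved that a stack suffices without non-determinism, over alphabets of size at least $7$. Their transducer pops its input symbol if it is on top of the stack and pushes it otherwise. Their sequence is a concatenation of palindromes of exponentially growing length. They also indicate a variant made of short palindromes, on which the stack has logarithmic height.

This raises the question of how far both ingredients can be improved: how small can the stack be, and how quickly can the frequencies converge? We show that the two cannot be improved together. We also show that the obstacle is determinism, so the two positive answers of [BCH15] and [CP24] differ by an exponential. Table 1 gives the height $H_N$ reached by the stack while the first $N$ symbols are read.

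| Stack height $H_N$ | det. | non-det. |
|---|---|---|
| Always needed, for infinitely many $N$ | $(1/D_N)^{\gamma}$ | $\alpha\log(1/D_N)$ |
| Sufficient for suitable sequences | $O((1/D_N)^{\varepsilon})$ | $O(\log(1/D_N))$ |

*Table 1. Compression of normal sequences by one-to-one pushdown transducers. The constants $\gamma,\alpha>0$ depend on the transducer, and $\alpha$ also on the compression ratio. Any $\varepsilon>0$ is achieved by some transducer.*

**Theorem 1.1.** *Fix an alphabet with at least two symbols.*

1. *For each deterministic one-to-one pushdown transducer there is $\gamma>0$ such that, on every normal sequence it compresses, $H_N\ge D_N^{-\gamma}$ for infinitely many $N$.*
2. *For each $\varepsilon>0$ there is a normal sequence with $D_N=O((\log N)^5/N)$ that is compressed by a deterministic one-to-one pushdown transducer with $H_N=O(N^{\varepsilon})$, and by a non-deterministic one with $H_N=O(\log N)$. No deterministic one compresses it with $H_N=N^{o(1)}$.*

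Here one-to-one means that the output determines the input. The non-deterministic transducer is not single-valued. By the first part, a sequence that converges as fast as a random one can only be compressed deterministically with a stack of polynomial height. Propositions 2.1 and 2.2 below are more precise, and they also cover slower rates of convergence.

Palindromes were used earlier to separate pushdown from finite-state machines in gambling [DN07] and compression [MMP11], and recently in prediction [CFBM26]. To our knowledge, the stack height has not been related to the discrepancy before. Besides the cancellation rule of [CP24], we borrow two tools. One is the exponential tail bound for probabilistic pushdown automata of Brázdil, Kiefer, Kučera and Hutařová Vařeková [BKKV15]. The other is the rounding method of Beck and Fiala [BF81]. We include proofs of the versions we need.

## 2. Precise statement

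Let $A=\{0,\dots,k-1\}$ with $k\ge2$. Positions are numbered from $1$, and $w[i{:}j]$ is the factor of $w$ between positions $i$ and $j$. We write $\lambda$ for the empty word, $\widetilde w$ for the reverse of $w$, $|v|_w$ for the number of occurrences of $w$ in $v$, and $\#E$ for the cardinality of a set $E$.

For $x\in A^{\mathbb N}$ and $i\ge 0$, let $\xi_i=\sum_{j\ge1}x[i+j]k^{-j}$. The *discrepancy* of $x$ is
$$D_N=\sup_J\left|\frac{\#\{0\le i<N:\xi_i\in J\}}{N}-|J|\right|,$$
where $J$ ranges over the subintervals of $[0,1)$. If $x$ is normal, then $D_N\ge1/N$, and each set $W\subseteq A^\ell$ satisfies
$$\#\{0\le i<N: x[i+1{:}i+\ell]\in W\}\le N\,\#W\,(k^{-\ell}+D_N).\tag{2.1}$$

A *pushdown transducer* has a finite state set $Q$, a stack alphabet $Z$, an output alphabet $B$ with $\#B\ge2$, and finitely many transitions $p,z\xrightarrow{a|v}q,t$. Such a transition goes from state $p$ to state $q$, reads $a\in A\cup\{\lambda\}$, writes $v\in B^*$ and replaces the top symbol $z$ by $t\in Z^*$. It is a *$\lambda$-transition* if $a=\lambda$. A configuration $\langle p,t\rangle$ consists of a state and a stack content, with the top on the right. The initial configuration has a single stack symbol.

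The transducer is *deterministic* if each triple $(p,z,a)$ has at most one transition and a pair $(p,z)$ with a $\lambda$-transition has no other transition. A run is *complete* if it reads an infinite sequence. The transducer is *one-to-one* if any two complete runs from the initial configuration with the same output have the same input.

Consider a complete run on $x$ from the initial configuration. The configuration $C_i$ at *time* $i\ge0$ is the one from which $x[i+1]$ is read, and $h_i$ is the height of its stack. Let $H_N$ be the largest height met in the run up to $C_N$. If $O_N$ is the word written up to $C_N$, we set
$$\rho_N=\frac{|O_N|\log\#B}{N\log k}.$$
A one-to-one transducer *compresses* $x$ if such a run satisfies $\liminf\rho_N<1$. For deterministic transducers without $\lambda$-transitions, this is the notion used in [CP24].

**Proposition 2.1.** *Let $\mathcal T$ be a one-to-one pushdown transducer and let $0<\rho<1$. For each complete run of $\mathcal T$ on a normal sequence, and each large enough $N$ such that $\rho_N\le\rho$, the following hold.*

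1. *$H_N\ge\alpha\log(1/D_N)$, where $\alpha>0$ depends only on $\mathcal T$ and $\rho$.*
2. *If $\mathcal T$ is deterministic, then $H_N\ge D_N^{-\gamma}$, where $\gamma>0$ depends only on $\mathcal T$.*

We now describe the two transducers that match these bounds. Given $0<\varepsilon<1/2$, fix positive integers $m_0$ and $m$ such that
$$k^{-m_0}\le\varepsilon\qquad\text{and}\qquad m\ge6(m_0+2)/\varepsilon .$$
Let $X=A^{m_0}$ and $Y=A^{m-m_0}$. The input is cut into words of length $m$, which we view as *letters* $(s,y)$ of the alphabet $X\times Y$ of size $K=k^m$. We call $s$ the *control* and $y$ the *data* of the letter. A letter is *neutral* if its control is $\mathbf 0=0^{m_0}$.

Both transducers have output alphabet $A$ and stack alphabet $Y\uplus\{\bot\}$, and they start with the stack $\bot$. They read a letter $(s,y)$ into their finite state and make one of three moves.

| Move | Action on the stack | Output |
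|---|---|---|
| copy | none | $00\,s\,y$ |
| push | push $y$ | $01\,s\,y$ |
| pop (allowed only if the top symbol is $y$) | pop $y$ | $1\,s$ |

The non-deterministic transducer $\mathcal N_\varepsilon$ makes any allowed move. The deterministic transducer $\mathcal D_\varepsilon$ copies neutral letters. On any other letter, it pops if this is allowed and pushes otherwise. Neither has $\lambda$-transitions. Both are one-to-one: the output has a unique factorization into the words of the last column, and replaying the moves recovers the data of each pop.

Call a *gauge* a non-decreasing unbounded function $g$ on the positive integers such that $g(1)=1$ and $g(N)/N$ is non-increasing. Examples are $N$, $\sqrt N$ and $1+\ln N$.

**Proposition 2.2.** *For each $0<\varepsilon<1/2$ and each gauge $g$, there is a normal sequence $x$ with*
$$D_N=O\!\left(\frac{(\log g(N))^5}{g(N)}\right)$$
*that has the following two properties.*

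1. *The run of $\mathcal D_\varepsilon$ on $x$ satisfies $\limsup\rho_N\le1/2+\varepsilon$ and $H_N=O(g(N)^\varepsilon)$.*
2. *Some run of $\mathcal N_\varepsilon$ on $x$ satisfies $\limsup\rho_N\le1/2+\varepsilon$ and $H_N=O(\log g(N))$.*

Theorem 1.1 follows from the two propositions with $g(N)=N$. For every gauge, the sequence of Proposition 2.2 satisfies $g(N)\le D_N^{-2}$ for large $N$. This gives the second row of Table 1, and it shows that $\gamma$ cannot be chosen independently of the transducer.

We have not tried to lower the exponent $5$ to Levin's exponent $2$. We do not know which column of Table 1 applies to non-deterministic transducers that are single-valued.

## 3. Proof of the lower bounds

The idea is the following. A compressing run must push many symbols that stay on the stack for a long time. If the stack is low, it must therefore often climb for a while and come back down. A deterministic transducer that climbs steadily on a normal input is exponentially unlikely to come back down on a random input. Hence the input contains some rare words too often.

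Throughout this section we fix $\mathcal T$, $\rho$ and a complete run on a normal sequence $x$. We call $N$ *good* if $\rho_N\le\rho$.

Given $L$, the $j$-th *block* is the part of the run from $C_{jL}$ to $C_{(j+1)L}$. Let $\mu_j\ge1$ be the least height met in it. Its *descent* is $d_j=h_{jL}-\mu_j$ and its *ascent* is $d'_j=h_{(j+1)L}-\mu_j$. The first lemma refines the usual counting argument for finite and counter transducers [BH13, BCH15]. It does not assume determinism.

**Lemma 3.1.** *There are $\alpha_0>0$ and $L_0$, depending only on $\mathcal T$ and $\rho$, such that for each large good $N$ and each $L$ with $L_0\le L\le\log_k(1/D_N)$,*
$$\sum_{0\le j<\lfloor N/L\rfloor}d'_j\ge\alpha_0N .$$

*Proof.* The *signature* of block $j$ consists of:

- the state and the top $d_j+1$ stack symbols at its start;
- the state and the top $d'_j+1$ stack symbols at its end;
- its output $v_j$.

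A block neither reads nor changes the rest of the stack. If two blocks have the same signature, the transitions of one can therefore replace those of the other. The result is a complete run with the same output, so the two blocks have the same input.

Let $c_0=1+\log_k\#Z$, $\rho'=(1+\rho)/2$ and $\delta=(\rho'-\rho)/4$. The *cost* of block $j$ is $c_0(d_j+d'_j+2)+|v_j|\log_k\#B$. A block is *cheap* if its cost is at most $\rho'L$. For cheap blocks there are $O(L^3)$ possible triples $(d_j,d'_j,|v_j|)$, each with at most $(\#Q)^2k^{\rho'L}$ signatures. So cheap blocks have $O(L^3k^{\rho'L})$ possible inputs.

Since $D_N\le k^{-L}$, inequality (2.1) shows that $O(NL^3k^{(\rho'-1)L})$ of the first $\lfloor N/L\rfloor$ blocks are cheap. This is at most $\delta N/L$ if $L_0$ is large enough. The total cost of these blocks is then at least $\rho'N-L-\delta N$.

On the other hand, $\sum d_j\le h_0+\sum d'_j$ by telescoping. Since $N$ is good, the total cost is at most
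$$2c_0\sum d'_j+c_0h_0+2c_0N/L+\rho N .$$
Take $L_0\ge2c_0/\delta$. As $L\le\log_kN$, we have $L+c_0h_0\le\delta N$ for large $N$. Comparing the two estimates gives $2c_0\sum d'_j\ge\delta N$. ∎

*Proof of Proposition 2.1(1).* Take $L=\lfloor\log_k(1/D_N)\rfloor$, which tends to infinity. Each ascent in Lemma 3.1 is at most $H_N$, so $H_N\ge\alpha_0L$. ∎

From now on $\mathcal T$ is deterministic. We may assume that each $\lambda$-transition is a pop, by the following standard transformation. For each pair $(p,z)$ with a $\lambda$-transition, follow the $\lambda$-transitions from $\langle p,z\rangle$.

- If they empty the stack, merge them into a single pop.
- If they stop with a non-empty stack, merge them with each reading transition that can follow.
- If they go on forever, delete the transition of $(p,z)$.

Complete runs keep their inputs and outputs, and neither $H_N$ nor $\rho_N$ increases.

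Let $r\ge2$ bound the lengths of the words pushed by transitions. Then $h_{i+1}\le h_i+r-1$, and the least height between $C_i$ and $C_{i+1}$ is $\min(h_i,h_{i+1})$. Call a time $i$ *$L$-rising* if $h_j>h_i$ for all $i<j\le i+L$.

**Lemma 3.2.** *There is $\beta>0$ such that, for each $L$ and each large good $N$, at least $\beta N$ times $i\le N-L$ are $L$-rising.*

*Proof.* Apply Lemma 3.1 with a fixed block length $L'\ge\max(L_0,2rL/\alpha_0)$. In block $j$, let $i_0<\dots<i_s=(j+1)L'$ be the times whose height is smaller than the height at all later times of the block.

We have $h_{i_0}=\mu_j$. The time $i_{t+1}$ achieves the least height after $i_t$ in the block, so $h_{i_{t+1}}\le h_{i_t+1}\le h_{i_t}+r$. Hence $s\ge d'_j/r$. All but at most $L$ of $i_0,\dots,i_{s-1}$ are at most $i_s-L$, and these are $L$-rising. Summing over the blocks gives at least $\alpha_0N/r-LN/L'\ge\alpha_0N/(2r)$ such times. ∎

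A *mode* is a pair $(p,z)$ without a $\lambda$-transition. We also consider runs that start from $\langle p,z\rangle$. Such a run is at time $i$ when it has read $i$ symbols and taken all available $\lambda$-transitions, provided its stack is not empty. Its mode at that time is its state and top symbol.

For a mode $\pi=(p,z)$, let $U_i$ be the set of words of length $i$ on which the run from $\langle p,z\rangle$ reaches time $i$ in mode $\pi$. Put $u_i=k^{-i}\#U_i$. We call $\pi$ *persistent* if
$$\limsup_{M\to\infty}\frac1M\sum_{i<M}u_i>0 .$$
This notion depends only on $\mathcal T$.

**Lemma 3.3.** *Let $\pi$ be a mode that is not persistent. In the run on $x$, the upper density of the $L$-rising times with mode $\pi$ tends to $0$ as $L\to\infty$.*

*Proof.* Let $I$ be the set of these times below $N$. Cut $[0,N)$ into $\lceil N/L\rceil$ intervals of length at most $L$. By the Cauchy–Schwarz inequality, at least $(\#I)^2/(2\lceil N/L\rceil)$ pairs $(i,j)\in I^2$ satisfy $i\le j<i+L$.

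For such a pair, $x[i+1{:}j]$ belongs to $U_{j-i}$, because $i$ is $L$-rising. By normality, there are at most $N\sum_{i<L}u_i+o(N)$ such pairs. The square of the upper density is thus at most $(2/L)\sum_{i<L}u_i$, which tends to $0$. ∎

Let $E_{p,z,q}$ be the set of inputs of the runs from $\langle p,z\rangle$ to $\langle q,\lambda\rangle$. It is prefix-free, by determinism. In a complete run, an *excursion* is an interval $[j,j')$ where $j'$ is the first time after $j$ with $h_{j'}<h_j$. Its *mode* is the mode $(p,z)$ at time $j$. The word read during the excursion belongs to $E_{p,z,q}$ for some $q$. Conversely, reading a word of $E_{p,z,q}$ from a time with mode $(p,z)$ produces an excursion.

Let $\mathcal R$ be the set of modes that occur in some run starting from $\langle p,z\rangle$ with $(p,z)$ persistent. A mode that occurs in a run starting from an element of $\mathcal R$ is again in $\mathcal R$. Let $\Sigma$ be the set of triples $\sigma=(p,z,q)$ with $(p,z)\in\mathcal R$ and $E_\sigma\neq\emptyset$, and let $E=\bigcup_{\sigma\in\Sigma}E_\sigma$. The next lemma is the key step.

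**Lemma 3.4.** *For each $\sigma\in\Sigma$, the sum $\sum_{e\in E_\sigma}|e|\,k^{-|e|}$ is finite.*

*Proof.* Write $\sigma=(p',z',q')$. Choose a persistent mode $\pi=(p,z)$, a word $v_0$ leading from $\langle p,z\rangle$ to the mode $(p',z')$, and a word $e_0\in E_\sigma$. Let $y\in A^{\mathbb N}$ be uniformly random and consider the run from $\langle p,z\rangle$ on $y$. Let $\Omega$ be the set of sequences on which this run is complete. We write $\Pr(\Omega\mid v)$ for the probability of $\Omega$ given that $y$ starts with $v$.

With probability at least $\limsup u_i>0$, the run is in mode $\pi$ at infinitely many times, and then $y\in\Omega$. By Lévy's zero–one law, $\Pr(\Omega\mid y[1{:}i])$ tends to $1$ for almost every $y\in\Omega$. Hence some word $v_1$ leads to mode $\pi$ and satisfies $\Pr(\Omega\mid v_1)>1-k^{-|v_0e_0|}$.

Put $v=v_1v_0$. Then $\omega=\Pr(\Omega\mid ve_0)$ is positive. All words $ve$ with $e\in E_\sigma$ lead to the same configuration, so $\Pr(\Omega\mid ve)=\omega$ for all of them.

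For $i\ge0$ and $e\in E_\sigma$, let $F_{i,e}$ be the event that $y[1{:}i]\in U_i$ and that the rest of $y$ starts with $ve$ and belongs to $\Omega$. Its probability is $u_i\,k^{-|v|-|e|}\omega$. On this event, the height never falls below $h_i$ after time $i$, and $[i+|v|,\,i+|v|+|e|)$ is an excursion.

Fix $M$. We claim that at most $|v|+1$ of the events $F_{i,e}$ with $i\le M<i+|e|$ hold at once. For each $i$, at most one $e$ is possible, since $E_\sigma$ is prefix-free. Suppose that two such events $F_{i,e}$ and $F_{i',e'}$ hold with $i'\ge i+|v|$. Since $i'\le M<i+|e|$, the time $i'$ lies in the excursion $[i+|v|,\,i+|v|+|e|)$. At the end of that excursion the height falls below $h_{i'}$, which contradicts $F_{i',e'}$. This proves the claim.

Taking expectations gives
$$\sum_{e\in E_\sigma}k^{-|e|}\sum_{i\,:\,i\le M<i+|e|}u_i\le c,\qquad\text{where } c=(|v|+1)k^{|v|}/\omega .$$
Keep only the words with $|e|\le\ell$, and sum over $0\le M<M'+\ell$. Each pair $(i,e)$ with $i<M'$ is counted $|e|$ times, so
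$$\Bigl(\sum_{e\in E_\sigma,\ |e|\le\ell}|e|\,k^{-|e|}\Bigr)\sum_{i<M'}u_i\le c\,(M'+\ell).$$
Divide by $M'$ and take the upper limit as $M'\to\infty$. Since $\pi$ is persistent, the first factor is bounded independently of $\ell$. ∎

For probabilistic pushdown automata, a finite expected running time implies an exponential tail [BKKV15]. In our setting this has a short proof.

**Lemma 3.5.** *There are $c_1$ and $0<\theta<1$, depending only on $\mathcal T$, such that $\#(E\cap A^\ell)\le c_1\theta^\ell k^\ell$ for all $\ell$.*

*Proof.* For $\sigma\in\Sigma$, let $f_\sigma(t)=\sum_{e\in E_\sigma}(t/k)^{|e|}$, and let $f(t)$ be the vector of these series. For $(p,z,q)\in\Sigma$, the set $E_{p,z,q}$ is the disjoint union of the unambiguous products
$$a\,E_{p_0,z_s,p_1}E_{p_1,z_{s-1},p_2}\cdots E_{p_{s-1},z_1,p_s}.$$
The union ranges over the transitions $p,z\xrightarrow{a|v}p_0,z_1\cdots z_s$ and the states $p_1,\dots,p_s$, subject to $p_s=q$. In a non-empty product, each factor after $a$ is either $\{\lambda\}$ or $E_\sigma$ for some $\sigma\in\Sigma$. Hence $f(t)=t\,\Phi(f(t))$ for a polynomial map $\Phi$ with non-negative coefficients.

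The vector $b=f(1)$ is finite and positive, and $b'=f'(1^-)$ is finite by Lemma 3.4. Differentiating and letting $t$ increase to $1$ gives $b=\Phi(b)$ and $b'=b+\Phi'(b)b'$. Therefore
$$\Phi(b+\eta b')=b+\eta b'-\eta b+O(\eta^2).$$
For small $\eta>0$, this is strictly less than $b+\eta b'$ in every coordinate. So there is $t>1$ with $t\,\Phi(b+\eta b')\le b+\eta b'$.

By induction on $\ell$, the contribution to $f(t)$ of the words of length at most $\ell$ is at most $b+\eta b'$. Thus $f(t)$ is finite, and we can take $\theta=1/t$. ∎

*Proof of Proposition 2.1(2).* Let $c_2=c_1/(1-\theta)$. By Lemmas 3.2 and 3.3, we can fix $L$ such that $rc_2\theta^{L/r}\le\beta/8$ and such that the following holds for each large good $N$: the set $I$ of $L$-rising times $i\le N-L$ with a persistent mode has at least $\beta N/2$ elements.

Put $\ell=\lfloor\frac12\log_k(1/D_N)\rfloor$. Let $\nu(a)$ be the number of excursions that start before time $N$, have their mode in $\mathcal R$, and have length between $a$ and $\ell$. By (2.1) and Lemma 3.5,
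$$\nu(a)\le N\bigl(c_2\theta^a+2k^\ell D_N\bigr)\le N\bigl(c_2\theta^a+2D_N^{1/2}\bigr).\tag{3.1}$$

For $i\in I$, let $i^+$ be the first time after $i$ with $h_{i^+}\le h_i$, or $\infty$ if there is none. Call $[i,i^+)$ the *arc* of $i$. If the arcs of two times $i<i'$ share a point, then $h_i<h_{i'}$. Hence each time $j\le N$ lies in at most $H_N$ arcs. In particular, at most $H_N$ elements of $I$ satisfy $i^+>N$.

Now let $i\in I$ satisfy $i^+\le N$. The interval $[i+1,i^+)$ has length at least $L$. It splits into consecutive excursions whose starting heights decrease and lie strictly between $h_i$ and $h_i+r$. Their modes are in $\mathcal R$, because the mode at time $i$ is persistent. One of them has length at least $L/r$, and we assign it to $i$. There are two cases.

*The assigned excursion has length at most $\ell$.* An excursion starting at time $j$ is assigned to at most $r$ times $i$. Indeed, their arcs all contain $j$, so their heights are distinct, and these heights lie between $h_j-r$ and $h_j$. This case therefore concerns at most $r\,\nu(L/r)$ elements of $I$.

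*The assigned excursion is longer than $\ell$.* If $[j,j')$ is an excursion with mode in $\mathcal R$ and length greater than $\ell$, then $[j+1,j')$ splits into at most $r$ excursions with modes in $\mathcal R$. One of them has length at least $\ell/r$. Repeating this, we find in the arc of $i$ an excursion with mode in $\mathcal R$ and length between $\ell/r$ and $\ell$. Its starting time lies in at most $H_N$ arcs. This case therefore concerns at most $H_N\,\nu(\ell/r)$ elements of $I$.

Altogether,
$$\beta N/2\le H_N+r\,\nu(L/r)+H_N\,\nu(\ell/r).$$
By (3.1) and the choice of $L$, the middle term is at most $\beta N/4$ for large $N$. Using $1/N\le D_N$, we obtain
$$\beta/4\le H_N\bigl(D_N+c_2\theta^{\ell/r}+2D_N^{1/2}\bigr).$$
The factor in parentheses is $O(D_N^{2\gamma})$ for
$$\gamma=\min\Bigl(\frac14,\ \frac{\log_k(1/\theta)}{4r}\Bigr).$$
Since $D_N\to0$, we get $H_N\ge D_N^{-\gamma}$ for each large good $N$. ∎

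## 4. Proof of the upper bounds

The palindromes must be arranged so that their centres cannot be detected by counting short words. We put an independent word at each centre. The transducer $\mathcal N_\varepsilon$ guesses where this word lies. The transducer $\mathcal D_\varepsilon$ cannot guess, so its centres are placed in long runs of neutral letters. These runs are exponentially rare, but the exponent is small because the control is a small part of a letter.

Fix an integer $\kappa\ge1/\varepsilon$. In this section, the constants in $O(\cdot)$ depend only on $k$, $\varepsilon$, $m_0$, $m$ and $\kappa$. A word over an alphabet $\Gamma$ is *$(n,\Delta)$-balanced* if each of its factors $v$, and each word $w$ with $1\le|w|\le n$, satisfy
$$\bigl|\,|v|_w-|v|\,(\#\Gamma)^{-|w|}\,\bigr|\le\Delta .$$
Factors and reverses of such a word are also $(n,\Delta)$-balanced.

We start with the argument of Beck and Fiala [BF81], in a form that allows several choices for each index.

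**Lemma 4.1.** *Let $\varphi_i:V_i\to\mathbb R^d$ be finitely many maps on finite non-empty sets, with $\|\varphi_i(v)\|_1\le\Lambda$ for all $i$ and $v$. Let $\overline\varphi_i$ be the average of $\varphi_i$. Then there are $v_i\in V_i$ such that $\bigl\|\sum_i(\varphi_i(v_i)-\overline\varphi_i)\bigr\|_\infty\le2\Lambda$.*

*Proof.* We move weights $\mu_{i,v}\in[0,1]$ with $\sum_v\mu_{i,v}=1$, starting from the uniform ones. A pair $(i,v)$ is *floating* if $0<\mu_{i,v}<1$. A coordinate is *large* if the absolute values of that coordinate of $\varphi_i(v)$, summed over the floating pairs, exceed $2\Lambda$.

Suppose that there are $F>0$ floating pairs. They involve at most $F/2$ indices $i$, and fewer than $F/2$ coordinates are large. So some non-zero change of the floating weights preserves each sum $\sum_v\mu_{i,v}$ and each large coordinate of $\sum_{i,v}\mu_{i,v}\varphi_i(v)$. Move in this direction until a floating weight reaches $0$ or $1$, and repeat until no pair is floating.

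A coordinate does not change while it is large. Once it is not large, it changes by at most $2\Lambda$ in total. ∎

A *pattern of order $n$* is a concatenation of *slots*, each of length between $n$ and $(2\kappa+2)n$. Each slot holds a variable of that length or the reverse of such a variable. We require that each variable occurs in at most four slots, and never in two adjacent slots. Giving the variables values over some alphabet turns the pattern into a word, called an *instance*. For words $S$ and $T$ of equal length, $S\times T$ denotes the word of pairs.

**Lemma 4.2.** *Let $X'$ and $Y'$ be finite alphabets. Consider a pattern of order $n$ and length at most $K^{2n}$, and an $(n,\Delta)$-balanced word $S$ over $X'$ of the same length. Then the pattern has an instance $T$ over $Y'$ such that $S\times T$ is $(n,\Delta+O(n^4))$-balanced.*

*Proof.* Give the variables independent uniformly random values. A *window* is an interval of at most $n$ positions. It meets one slot or two adjacent slots, so the content of $T$ in it is uniformly distributed. Consequently, for $1\le|w|\le n$, the expected number of occurrences of $w$ in a given factor $v$ of $S\times T$ is within $\Delta$ of $|v|(\#X'\#Y')^{-|w|}$.

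Consider the dyadic intervals $J$ of positions, and the words $w$ over $X'\times Y'$ with $1\le|w|\le n$. Let $\chi_{J,w}$ be the number of occurrences of $w$ in $S\times T$ that start in $J$. Each position lies in $O(n)$ of these intervals, and each interval of positions is a disjoint union of $O(n)$ of them. It therefore suffices to find values for which each $\chi_{J,w}$ is within $O(n^3)$ of its expectation.

Join two variables if they occur in adjacent slots. This graph has degree at most $8$, so it has a proper colouring with nine colours. We fix the values one colour at a time.

A window meets at most one slot of the current colour. So the conditional expectation of the vector $\chi$, given the values of the earlier colours and of the current one, is a constant plus $\sum_i\varphi_i(v_i)$. Here $i$ ranges over the variables of the current colour, $v_i$ is the value of $i$, and $\varphi_i$ collects the contributions of the windows that meet a slot of $i$.

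There are $O(n^2)$ such windows for each $i$. Each of them contributes a probability distribution on the words $w$ to each of $O(n)$ intervals $J$. Hence $\|\varphi_i(v_i)\|_1=O(n^3)$. By Lemma 4.1, the current colour can be fixed so that each conditional expectation changes by $O(n^3)$. After nine steps all the values are fixed. ∎

We first build the controls, and then the data.

**Lemma 4.3.** *For each large $n$, there is an $(n,O(n^4))$-balanced word*
$$S=p_1\widetilde p_1p_2\widetilde p_2\cdots p_t\widetilde p_t$$
*over $X$ with $2nK^n\le|S|\le4nK^n$. Each $p_i$ begins and ends with $\mathbf 0^n$ and satisfies $k^{2m_0n}\le|p_i|\le k^{3m_0n}$.*

*Proof.* Apply Lemma 4.2 at order $2n$, with $X'$ a one-letter alphabet, $Y'=X$, and $K^n$ distinct variables of length $2n$. Every word over one letter is $(2n,2n)$-balanced. We thus obtain a $(2n,\Delta)$-balanced word $R$ over $X$ of length $2nK^n$, where $\Delta=O(n^4)$ is an integer.

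Let $G=(\Delta+1)k^{2m_0n}$. By balance, each factor of $R$ of length $G$ contains $\mathbf 0^{2n}$. Cut $R$ into segments of length $G$, ignoring a shorter remainder. In the first, third, fifth, … segments, mark the middle of one occurrence of $\mathbf 0^{2n}$.

Let $p_1,\dots,p_t$ be the factors between consecutive marks. They begin and end with $\mathbf 0^n$, and $G\le|p_i|\le3G$. Their total length is at least $|R|-4G$. Since $m\ge3m_0$, all the stated bounds on lengths hold for large $n$.

It remains to check the balance. Let $1\le|w|\le n$. Consider a border between two words, each of which is some $p_i$ or $\widetilde p_i$. The number $b_w$ of occurrences of $w$ that cross this border is $|w|-1$ if $w$ is a power of $\mathbf 0$, and $0$ otherwise. It does not depend on the border, and $b_w=b_{\widetilde w}$. Hence, for $i\le j$,
$$|p_i\widetilde p_i\cdots p_j\widetilde p_j|_w=|p_i\cdots p_j|_w+|p_i\cdots p_j|_{\widetilde w}+b_w .$$
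As $p_i\cdots p_j$ is a factor of $R$, this count is within $2\Delta+n$ of $|p_i\widetilde p_i\cdots p_j\widetilde p_j|\,(\#X)^{-|w|}$.

Any factor of $S$ is a concatenation of at most one word $p_i\widetilde p_i\cdots p_j\widetilde p_j$ and at most four factors of $R$ or $\widetilde R$. Each junction adds at most $n$ occurrences. So $S$ is $(n,O(n^4))$-balanced. ∎

**Lemma 4.4.** *There is $n_0$ such that, for each $n\ge n_0$, there is an $(n,O(n^4))$-balanced word $w_n$ over $X\times Y$ with $2nK^n\le|w_n|\le4nK^n$. It is a concatenation of factors, called units, each of at most $2k^{3m_0n}$ letters. On each unit, starting from the stack $\bot$:*

1. *$\mathcal D_\varepsilon$ returns to the stack $\bot$, and its height is $O(k^{3m_0n})$;*
2. *some run of $\mathcal N_\varepsilon$ returns to the stack $\bot$, and its height is $O(n)$;*
3. *in both runs, the number of symbols written is at most $1/2+\varepsilon$ times the number of symbols read.*

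*Proof.* Take $S$ from Lemma 4.3. For each of its factors $p\widetilde p$ with $p=p_i$, use new variables to form the pattern
$$a\,P\,b\;\,b'\,\widetilde P\,a',\qquad P=(u_1v_1\widetilde u_1)(u_2v_2\widetilde u_2)\cdots(u_qv_q\widetilde u_q)\,v_0 .$$
The variables $a,a',b,b',v_1,\dots,v_q$ have length $n$, and the variables $u_1,\dots,u_q$ have length $\kappa n$. The integer $q$ and the length of $v_0$ are chosen so that $n\le|v_0|<(2\kappa+2)n$ and $|P|=|p|-2n$.

The concatenation of these patterns is a pattern of order $n$ and length $|S|\le K^{2n}$. Let $T$ be the instance over $Y$ given by Lemma 4.2, and put $w_n=S\times T$. The units are the factors lying over the words $p_i\widetilde p_i$.

Consider $\mathcal D_\varepsilon$ on a unit. The letters in the slots $a,b,b',a'$ are neutral. Outside these slots, both the controls and the data are symmetric about the centre of the unit. So the data of the non-neutral letters form a word $v\widetilde v$.

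On these data, $\mathcal D_\varepsilon$ applies the cancellation rule of [CP24]. Its stack never has two equal adjacent symbols, and on such stacks each $y\in Y$ acts as an involution. Hence $v\widetilde v$ restores the stack $\bot$, and exactly half of the non-neutral letters are pops. The height is at most $1+|p|$. By balance, the unit has at most $2|p|k^{-m_0}+O(n^4)$ neutral letters. The proportion of pops among its letters is thus at least $1/2-\varepsilon/2-o(1)$ as $n\to\infty$.

For $\mathcal N_\varepsilon$, note that $P$ and $\widetilde P$ each contain $q$ factors of the form $u\,v\,\widetilde u$ with $|u|=\kappa n$ and $|v|=n$. On each of them, push along $u$, copy along $v$ and pop along $\widetilde u$. Copy all the other letters. The height is at most $1+\kappa n$. The proportion of pops is $\kappa/(2\kappa+1)-o(1)$, which is again at least $1/2-\varepsilon/2-o(1)$.

A pop writes $m_0+1$ symbols and any other move writes $m+2$. If the proportion of pops is $\phi$, the ratio of symbols written to symbols read is therefore at most $1-\phi+(m_0+2)/m$. In both runs this is at most $1/2+\varepsilon/2+\varepsilon/6+o(1)$, which is less than $1/2+\varepsilon$ for large $n$. ∎

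*Proof of Proposition 2.2.* Let $x=w_{n_1}w_{n_2}w_{n_3}\cdots$, read as a sequence over $A$. The integers $n_j$ are defined inductively. Let $N_j$ be the position of $x$ at which the $j$-th word starts, so that $N_1=1$. Then $n_j$ is the least integer $n\ge n_0$ such that $K^n\ge g(N_j)^2$. Thus
$$K^{n_j}=O(g(N_j)^2)\qquad\text{and}\qquad N_{j+1}-N_j\ge g(N_j)^2 .$$

*Heights and ratios.* If $N_j\le N$, then $n_j=O(\log g(N))$ and
$$k^{3m_0n_j}=(K^{n_j})^{3m_0/m}=O(g(N)^{6m_0/m})=O(g(N)^\varepsilon).$$
The two bounds on $H_N$ follow from Lemma 4.4. Since $g(N)\le N$, the unit containing position $N$ has length $o(N)$. So $\limsup\rho_N\le1/2+\varepsilon$ for both runs.

*The error made in one word.* The sequence $x$ has infinitely many digits $0$. Hence the point $\xi_{mi}$ lies in the half-open $K$-adic interval of a word $w$ over $X\times Y$ exactly when $w$ occurs in $x$ just after the first $i$ letters.

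Consider the points $\xi_{mi}$ that start in a prefix of $M$ letters of one of the words $w_n$. Any interval $J$ lies between two disjoint unions of $O(n)$ $K$-adic intervals of rank at most $n$, whose measures are within $2K^{-n}$ of $|J|$. By balance, the number of these points in $J$ differs from $M|J|$ by at most
$$O(n)\cdot O(n^4)+2MK^{-n}=O(n^5).$$

For $0\le t<m$, the point $\xi_{mi+t}$ is the fractional part of $k^t\xi_{mi}$. The preimage of an interval under this map is a union of $k^t$ intervals of the same total length. Summing over $t$ and over the words of $x$, we get
$$ND_N=O\Bigl(\sum_{j\,:\,N_j\le N}n_j^5\Bigr).\tag{4.1}$$

*Summing the errors.* Let $\tau=N/g(N)\ge1$. If $N_j\le N$, then $g(N_j)\ge N_j/\tau$, and so $N_{j+1}-N_j\ge(N_j/\tau)^2$. Among the positions $N_j\le N$, at most $\tau$ are smaller than $\tau$, and at most $1+2^{-i}\tau$ lie in $[2^i\tau,2^{i+1}\tau)$ for each $i\ge0$. Hence $O(\tau)$ of them are smaller than $\tau^4$. They contribute $O(\tau(\log g(N))^5)$ to (4.1).

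If $\tau^4\le N_j\le N$, then $N_{j+1}\ge N_j^{3/2}$. The logarithms of these positions grow at least geometrically, so they contribute $O((\log N)^5)$. When such a position exists, $g(N)=N/\tau\ge N^{3/4}$, and this contribution is $O((\log g(N))^5)$.

We conclude that $D_N=O((\log g(N))^5/g(N))$. This tends to $0$, so $x$ is normal. ∎
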